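# A Randomized Wide-Neighborhood Predictor-Corrector Algorithm for Monotone Linear Complementarity Problems with Polynomially Fewer Than $\sqrt n$ Newton Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized predictor-corrector algorithm for monotone linear complementarity problems is presented. Starting from a strictly feasible point in a wide neighborhood of the central path, it reduces the duality gap by a factor $\varepsilon$ with an expected number of $O(n^{1/2-c_0}\log\varepsilon^{-1})$ Newton systems, where $c_0=1/20000$. Each system has one right-hand side, and its matrix is a diagonally scaled Newton matrix or the transpose of one. Thus the exponent $1/2$ of the best known bound is not optimal for this count. Auxiliary computations that do not access the matrix of the problem are not counted, and no improvement in running time is claimed.

**Keywords** Linear complementarity problems · Predictor-corrector algorithm · Randomized algorithm · Oracle complexity

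**Mathematics Subject Classification** 90C33 · 90C51 · 90C60

## 1 Introduction

The monotone linear complementarity problem (LCP) contains the optimality conditions of linear optimization (LO) and convex quadratic optimization. Interior-point methods (IPMs) reduce it to a sequence of linear systems, and a basic question is how many are needed.

Renegar [1] showed that $O(\sqrt n\log\varepsilon^{-1})$ systems suffice for LO. Kojima et al. [2] obtained this bound for monotone LCPs. Ai and Zhang [3] attained it in a wide neighborhood of the central path by splitting the Newton direction into two parts. Pirhaji et al. [4] attained it in the same neighborhood with a predictor-corrector algorithm whose corrector solves two systems with a common matrix.

Smaller counts are known under additional structure. Lee and Sidford [5] replaced $n$ by the rank of the constraint matrix in LO, up to logarithms. Mądry [6] improved the exponent for unit-capacity flows, and Vladu [7] obtained the exponent $1/3$ for symmetric M-matrices. The recent bound of Ma et al. [8] for sufficient LCPs is still of order $\sqrt n$ in the monotone case. In the other direction, Todd and Ye [9] proved a lower bound of order $n^{1/3}$ for a class of long-step methods. Mut and Terlaky [10] showed that the exponent $1/2$ is tight for a classical predictor-corrector method.

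The algorithms in [3, 4] use additional right-hand sides to recover the exponent $1/2$ in a wide neighborhood. This paper shows that additional *random* right-hand sides can lower it. For every monotone LCP with real data and a starting point in the wide neighborhood, an expected number of $O(n^{1/2-1/20000}\log\varepsilon^{-1})$ Newton systems suffices (Theorem 4.8). To our knowledge, this is the first bound with an exponent below $1/2$ for general monotone LCPs or general LO. It is an oracle bound: transposed systems are allowed, and auxiliary problems that do not access the matrix are solved exactly at no charge.

The random systems are solved once per outer iteration. They are used to predict which coordinates will change greatly. The main difficulty is to keep this information useful after the scaling has changed.

Several tools come from earlier work. Charging failed predictions to the Frobenius error of a matrix model is an idea from quasi-Newton analysis, used for matrix games by Karmarkar et al. [11]. We also use Bregman level sets [12], weight doubling [13], increased barrier weights in the spirit of [6], and the dyadic argument behind the Rademacher–Menshov and triangular truncation inequalities [14]. The bound for our corrector is analogous to one of Dvurechensky and Nesterov [15].

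Section 2 defines the measure of complexity and the path to be followed. Section 3 describes the algorithm, and Sect. 4 analyzes it. Section 5 contains concluding remarks.

We write $e$ for the all-one vector, $xs$ for the componentwise product and $u^+$ for the positive part. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The symbol $\asymp$ means equality up to constant factors, and $\lesssim$ means inequality up to a factor $C(\log n)^C$. The Bregman distance of a convex function $f$ is $D_f(u,u')=f(u)-f(u')-\nabla f(u')^T(u-u')$.

## 2 The Preliminary

Let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u$. The monotone LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$ and $\mu=x^Ts/n$. For $\tau,\beta\in(0,1)$, the wide neighborhood of [3] is
$$\mathcal N(\tau,\beta)=\{(x,s)\in\mathcal F^0:\|(\tau\mu e-xs)^+\|\le\beta\tau\mu\}.$$
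Its points satisfy $xs\ge(1-\beta)\tau\mu e$.

A *Newton system* is a linear system with one right-hand side and with matrix $M+\Sigma$ or $(M+\Sigma)^T$, where $\Sigma$ is positive diagonal. The systems in [2–4] have this form after $\Delta s$ is eliminated. Our algorithm accesses $M$ only through Newton systems. Since $n$ of them determine $M$, we may assume that $n$ is large.

An outer iteration starts from a point of $\mathcal F^0$ with $xs\ge\mu e/\kappa^2$, where $\kappa\ge2$ is fixed. Constants may depend on $\kappa$. After the usual primal-dual scaling and a change of units, this point is $x=s=w/2$, with $\min_iw_i=4$ and $\|w\|^2\le16\kappa^2n$. For $z=(x,s)$, put
$$a=x-s,\quad b=x+s,\quad Q=2(I+M)^{-1}-I,\quad Tz=a-Qb,\quad [z,z']=a^Ta'-b^Tb'.$$
Then $\|Q\|\le1$ and $\|T\|\le2$. The equation $s=Mx+q$ becomes $a=Q(b-w)$, and
$$T\Delta=0\ \Longrightarrow\ [\Delta,\Delta]\le0.\tag{2.1}$$
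Each *index* $i$ has two *coordinates*, $x_i$ and $s_i$.

Suppose that each $x_i$ is divided, and $s_i$ multiplied, by a positive number. This gives new variables $\hat a,\hat b$ and leaves $[\cdot,\cdot]$ unchanged. The kernel of $T$ becomes $\hat a=\hat Q\hat b$, with $\|\hat Q\|\le1$. A product with $Q$, $\hat Q$ or their transposes costs one Newton system.

For widths $v_i\in[1,n]$ and $\lambda\in[0,1/8]$, define
$$r_i(u)=\sqrt{1+u^2/v_i^2},\qquad\psi_i=v_i(r_i-\lambda\log r_i),\qquad \operatorname{dist}(a,a')=\sum_i\frac{(a_i-a_i')^2}{r_i(a_i)+r_i(a_i')}.$$
Omitting the index, direct calculation gives
$$\max\{v,vr/2\}\le\psi\le vr,\quad 1-|\psi'|\asymp r^{-2}+\frac\lambda r,\quad v\psi''=\frac{1-\lambda/r}{r^{3}}+\frac{\lambda(r^2-1)}{r^{4}}.\tag{2.2}$$

**Lemma 2.1** *Let $k\ge1$, let $f''(u)\asymp1/(k+|u|)$ on an interval in $[-n^{C},n^{C}]$, and put $\mathcal E(u,u')=(u-u')^2/(k+|u|+|u'|)$. Then $\mathcal E\lesssim D_f\lesssim\mathcal E$, and $D_f(u,u'')\lesssim D_f(u,u')+D_f(u'',u')$.*

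*Proof* The lower bound on $D_f$ follows from that on $f''$. If $|u-u'|\le(k+|u|+|u'|)/4$, then $f''$ varies by a constant factor between $u$ and $u'$. Otherwise $\mathcal E\asymp|u-u'|$, and the integral of $f''$ is $O(\log n)$. This gives the upper bound. The same two cases show that $\mathcal E^{1/2}$ is comparable to the metric $|\int_u^{u'}(k+|y|)^{-1/2}dy|$, which proves the last claim. ∎

Unless stated otherwise, $v_i=\max\{1,w_i/(4\kappa)\}$ and $\lambda=\lambda_0/\log n$, where $\lambda_0>0$ is a small constant. Thus $\|v\|^2\le2n$ and $4v\le w\le4\kappa v$. Put $g=w-(1+2\lambda_0)v$. For $t\in[0,1]$, define $z(t)$ by
$$b=\psi(a),\qquad Tz=c(t):=-Q(v+tg).\tag{2.3}$$
Note that $a(0)=0$. The *shifted point* is obtained by adding $w-v-tg$ to $b(t)$.

**Lemma 2.2** *System (2.3) has a unique solution, and $\sum_iv_i^2r_i=O(n)$ there. The shifted point lies in $\mathcal F^0$ and satisfies $4xs\ge e$ and $x^Ts=O(n)$. For $t=1$ it satisfies $4x^Ts\le3n$. Moreover, $\operatorname{dist}(a(t),a(t'))\lesssim n(t-t')^2$.*

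*Proof* Put $u=v+tg$, so that $v\le u\le w$. From $\|a\|\le\|b-u\|$ and $b_i^2\le a_i^2+v_i^2$ we obtain
$$\sum_iv_i^2r_i\le2u^Tb\le\|v\|^2+\|w\|^2.$$
This bound also holds with $\theta Q$ in place of $Q$, for $0<\theta<1$. Banach's theorem and the limit $\theta\to1$ give existence. Uniqueness follows from $|\psi'|<1$.

Since $r_i\le n^2$, we have $\lambda\log r_i\le2\lambda_0$. The shifted $b_i$ therefore lies between $v_ir_i$ and $v_i(r_i+4\kappa)$. For $t=1$ it is at most $v_i(r_i+2\lambda_0)$. As $4x_is_i=b_i^2-a_i^2$, the claims on the shifted point follow when $\lambda_0$ is small.

For the difference of two solutions, (2.2) and $\|Q\|\le1$ give
$$\operatorname{dist}\lesssim\|\Delta a\|^2-\|\Delta b\|^2\le2|t-t'|\,|g^T\Delta b|+(t-t')^2\|g\|^2.$$
By Cauchy–Schwarz, $|g^T\Delta b|\le C\sum_iv_i|\Delta a_i|=O(\sqrt{n\operatorname{dist}})$. The last claim follows. ∎

**Lemma 2.3** *On the convex set $\mathcal C=\{z:b\ge\psi(a)\}$ there is an explicit function $\omega$ with $\omega(z)\ge[z,z]$, and with equality when $b=\psi(a)$. It is a sum of functions of the single variables $a_i,b_i$, whose second derivatives are $\asymp\lambda v_i/(v_i+|\cdot|)$.*

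*Proof* For $b=v(r-\lambda\log r)$ with $r\ge1$, put $f(b)=v^2(r^2-1)-b^2$. Then $f(\psi(a))=a^2-\psi(a)^2$, and
$$f'=2\lambda v\Big(\frac r{r-\lambda}+\log r\Big)>0,\qquad f''\asymp\lambda/r.$$
By (2.2), also $(f\circ\psi)''=f''\psi'^2+f'\psi''\asymp\lambda/r$. Take $\omega=\frac12\sum_i\big(f_i(\psi_i(a_i))+f_i(b_i)\big)$. ∎

By Lemma 2.1, polynomially bounded points $z,z'\in\mathcal C$ satisfy
$$\operatorname{dist}(a,a')+\sum_i\frac{(x_i-x_i')^2+(s_i-s_i')^2}{b_i+b_i'}\lesssim D_\omega(z,z').\tag{2.4}$$
If both lie on $b=\psi(a)$, then also $D_\omega(z,z')\lesssim\operatorname{dist}(a,a')$.

Three standard facts will be used.

- If $z'$ minimizes $D_f(\cdot,\bar z)$ over a convex set containing $z$, then
$$D_f(z,z')\le D_f(z,\bar z)-D_f(z',\bar z).\tag{2.5}$$
- A variational inequality with a continuous map has a solution on every nonempty compact convex set [16].
- Let $G\in\mathbb R^{n\times n_0}$ have independent $N(0,1/n_0)$ entries, and let $0<\sigma\le1/2$. For fixed $u,u'$ we have $|u^T(GG^T-I)u'|\le\sigma\|u\|\|u'\|$, except with probability $4\exp(-n_0\sigma^2/8)$. This is the Gaussian form of the Johnson–Lindenstrauss lemma [17].

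## 3 The Randomized Predictor-Corrector Algorithm

The parameters are
$$\gamma=n^{1/19950},\quad d=\gamma^7,\quad B=\lceil d^{57}\rceil,\quad \ell=\sqrt n/B\asymp B^{24},\quad K=\ell/d^{13},$$
$$\rho=\ell^2/\gamma^2,\quad N=\lceil\ell/\gamma^3\rceil,\quad\delta=\rho/N\asymp\gamma\ell,\quad\eta=(\ell d^{22})^{-1/2}.$$

An outer iteration follows the path in $B$ *stages*. A stage starts from a point $z^\circ$ with $b^\circ=\psi(a^\circ)$ and $\|a^\circ-a(t)\|\le n^{-10}$. Its target is $z^*=z(t+1/B)$, and we write $c=c(t+1/B)$. Lemma 2.2 gives a known bound $D_\omega(z^*,z^\circ)\le\bar\rho$ with $\bar\rho\lesssim\ell^2$.

The corrector alone would complete a stage with about $\ell$ Newton systems. The predictor first reduces the distance to about $\rho$, so that predictor and corrector each need about $\ell/\gamma$ systems.

Let $H=T^TT$. A *sketch* is a matrix $\tilde H=T^TGG^TT$, where $G$ is Gaussian as above and $n_0=\lceil C\ell d^{30}\log n\rceil$. It costs $n_0$ Newton systems. An outer iteration draws $\lceil d^5\rceil\lceil d^{21}\rceil$ independent sketches. Every stage reads this same list from the beginning.

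### 3.1 The Corrector

The corrector solves $a=Q\psi(a)+c$ from a guess $\bar a$. Let $\Phi$ be the separable function with second derivatives $1/r_i$ whose value and gradient vanish at $\bar a$. The corrector follows the solution $a_\theta$ of
$$a+\theta\nabla\Phi(a)=Q\psi(a)+c\tag{3.1}$$
from $\theta=n^C$, where it uses $\bar a$ as an approximation, until $\theta\le n^{-C}$.

Given an approximation $a'$ of $a_\theta$, it forms the box $|a_i-a_i'|\le c_1v_ir_i(a_i')$, with a small constant $c_1$. It continues $\psi$ and $\nabla\Phi$ by their tangents outside the box. It then solves this modified equation for $\theta'=(1-2^{-j})\theta$, $j=1,2,\dots$, to a sufficiently small inverse polynomial error. The first result lying in the middle half of the box is taken.

### 3.2 The Preparation

Draw $\vartheta$ uniformly from $[0,1]$. Round each $b_i^\circ$ up to the nearest number $\xi_i$ of the form $2^{\vartheta+k}$, $k\in\mathbb Z$. Put $\mathcal A=\{i:\xi_i>K\}$. Set $\pi_i=1$ on $\mathcal A$ and $\pi_i=0$ elsewhere. Then perform $\lceil d^5\rceil$ rounds of the following steps, with $\mathcal W=\{i:\pi_i>0\}$.

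**P1.** Let $v_i'=\max\{w_i,B^5\}$ on $\mathcal W$, and $v_i'=w_i$ elsewhere. Apply the corrector with widths $v'$, $\lambda=0$, constant term $-Qw$ and guess $0$. For $i\in\mathcal W$, call $x_i$ *free* and $s_i$ *small* if the computed $a_i$ is nonnegative. Otherwise exchange the two names.

Let $\mathcal L$, $\mathcal S$ and $\mathcal O$ be the sets of free, small and remaining coordinates. Let $\mathcal L_{\mathcal A}$ consist of the free coordinates with index in $\mathcal A$. Put $K_j=\xi_i$ if $j\in\mathcal L_{\mathcal A}$ has index $i$, and $K_j=K$ for all other coordinates.

**P2.** Let $\mathcal Y$ be the convex set of matrices formed by the rows $\mathcal L$ of a symmetric $2n\times2n$ matrix between $0$ and $4I$. It contains the corresponding part $H_{\mathcal L}$ of $H$. With $Y\in\mathcal Y$ associate
$$L=-(Y_{\mathcal L\mathcal L}+d^{-4}I)^{-1}Y_{\mathcal L\mathcal O},\qquad Pu=u+Lu,\qquad V(u+y)=y-Lu.$$
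Here $u$ is supported on $\mathcal O$ and $y$ on $\mathcal L$. A Gram factorization gives $\|L\|\le d^2$, so $\|P\|,\|V\|\le2d^2$. Also $YP=-d^{-4}L$.

Let $\|Y\|_\pi^2$ be the sum of the squared row norms, weighted by $\pi$. Start with $Y=0$ and repeat the following $\lceil d^{21}\rceil$ times: read the next sketch, and replace $Y$ by its $\|\cdot\|_\pi$-projection onto
$$\{Y'\in\mathcal Y:\|V^T(Y'-\tilde H_{\mathcal L})P\|_{\max}\le\eta\}.\tag{3.2}$$
Here $P,V$ belong to the old $Y$. Keep $L,P,V,\tilde H$ and the increment $Z$ of $Y$ from the repetition with the smallest $\|Z\|_\pi$.

**P3.** For $j\in\mathcal O$, estimate
$$\sigma_j=\ell^{-1}\sum_{k\in\mathcal L_{\mathcal A}}K_k(P^TH)_{jk}^2+B^2d^2\sum_{i\in\mathcal A}(TP)_{ij}^2$$
within a factor $2$. These are the squared column norms of one matrix, so $O(\log n)$ products with fresh Gaussian vectors suffice.

*Mark* the index of $j$ if the estimate exceeds $d^{-22}/2$. Also mark the index of $j\in\mathcal L\cup\mathcal O$ if column $j$ of $P^TZ^TV$ has norm above $d^{-4}$. For each marked index, replace $\pi_i$ by $\max\{1,2\pi_i\}$ for the next round.

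Finally, select one round uniformly at random and keep its objects. A coordinate is *penalized* if it is small or its index is marked in that round. The unpenalized coordinates in $\mathcal O$ are *regular*.

Let $J$ and $\tilde J$ consist of the regular rows of $P^TH$ and $P^T\tilde H$. The known set of candidates for $J$ is
$$\mathcal V=\Big\{Y:\|Y-\tilde J\|_{\max}\le\eta,\ \ \|Y\|\le8d^2,\ \ \sum_{k\in\mathcal L_{\mathcal A}}K_kY_{jk}^2\le\ell d^{-22}\text{ for all }j\Big\}.$$

### 3.3 The Predictor

For $j\in\mathcal S$, put $\zeta_j(z)=z_j-z_j^\circ$ and $\nu_j=Bd$. For any other coordinate $j$, with index $i$, put $\zeta_j(z)=b_i-b_i^\circ$ and $\nu_j=1$. Let $\Lambda_j=d^4\nu_j^2$ if $j$ is penalized, and $\Lambda_j=1$ otherwise.

Let $h_j''(u)=1/(K_j+|u|)$ and $h_j(0)=h_j'(0)=0$. Define
$$\omega_1(z)=\sum_{j\text{ penalized}}\Lambda_jh_j(\zeta_j(z)),\qquad D=D_{\omega+\omega_1},$$
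$$\mathcal K_0=\{z\in\mathcal C:b\le n^2e,\ D_\omega(z,z^\circ)\le\bar\rho,\ \omega_1(z)\le\rho\}.$$

For each index in $\mathcal W$, divide the free coordinate and multiply the small coordinate by a common factor. The factor is $Bd$ on $\mathcal A$ and $d$ on $\mathcal W\setminus\mathcal A$. In this scaling let $R\Delta=\hat a(\Delta)-\hat Q\hat b(\Delta)$. The two residuals
$$\chi(z)=J(z-z^*),\qquad f(z)=R(z-z^*)$$
depend only on $Tz-c$. Evaluating either residual, or writing a linear functional of it explicitly in terms of $z$, costs $O(1)$ Newton systems.

The predictor consists of *passes*. A pass maps $\bar z\in\mathcal K_0$ to $z^+\in\mathcal K_0$. It uses
$$\Psi(z',z)=\omega(\bar z)+\nabla\omega(\bar z)^T(z-\bar z)+3\rho-2[z',z]+[z',z'],$$
which is affine in $z$. It maintains:

- a convex set $\mathcal K$, initially $\mathcal K_0$;
- a set $\mathcal U$ of regular coordinates, initially empty;
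- weights $m_j$, initially zero;
- a model $Y\in\mathcal V$, initially arbitrary.

To *record* a point $z$, consider each $j$ with $|\zeta_j(z)|>2K_j$. Replace $m_j$ by $\max\{m_j,|\zeta_j(z)|\}$, and add $j$ to $\mathcal U$ if it is regular. Put
$$\|y\|_*=\max_{|\mathcal I|\le\gamma^2d^{13}}\|y_{\mathcal U\cup\mathcal I}\|,\qquad |Y|^2=\sum_{j\in\mathcal U}\Big(\sum_km_kY_{jk}^2+\sum_{k\in\mathcal L_{\mathcal A}}K_kY_{jk}^2\Big).$$

The pass runs through levels $l=1,\dots,N$. At level $l$, let $\mathcal B=\{z\in\mathcal K:D(z,\bar z)\le l\delta\}$; this set shrinks with $\mathcal K$. If it is nonempty, let the *center* $z^l$ minimize $D(\cdot,\bar z)$ on $\mathcal K$. Record $z^l$, add to $\mathcal U$ every regular $j$ with $|\zeta_j(z^l)|>K$, and compute $\chi(z^l)$. Repeat the following *trial* while $\mathcal B\ne\emptyset$.

**T1.** Put $\tilde\chi(z)=\chi(z^l)+Y(z-z^l)$ and $\mathcal B'=\{z\in\mathcal B:\|\tilde\chi(z)\|_*\le\ell/d^4\}$.

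If $\mathcal B'\ne\emptyset$, choose $z'\in\mathcal B'$ that minimizes $\Psi(z',\cdot)$ over $\mathcal B'$. This is an affine variational inequality.

If $\mathcal B'=\emptyset$, the minimax theorem gives $y$ of dual norm at most $1$ with $y^T\tilde\chi>\ell/d^4$ on $\mathcal B$. Add the equation $y^T\chi(z)=0$ to $\mathcal K$. If $\mathcal B$ becomes empty, end the level. Otherwise choose any $z'\in\mathcal B$.

**T2.** If $\|\chi(z')-\tilde\chi(z')\|_*>\ell/d^4$, the trial is *rejected*. Add a maximizing set $\mathcal I$ to $\mathcal U$ and record $z'$. Replace $Y$ by a $|\cdot|$-nearest matrix $Y'\in\mathcal V$ with $Y'(z'-z^l)=\chi(z')-\chi(z^l)$.

**T3.** Otherwise the trial is *accepted*. Record $z'$, and add to $\mathcal K$ the linear constraints
$$f(z')^Tf(z)=0,\qquad\Psi(z',z)+2f(z')^T\hat a(z-z')+\|f(z')\|^2\le0.\tag{3.3}$$

A point chosen in the second case of T1 is always rejected. Hence an accepted point lies in $\mathcal B'$ and has $\|\chi(z')\|_*\le2\ell/d^4$, in the norm at the start of its trial.

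After level $N$, put $z^+=\bar z$ if $\mathcal K$ is empty. Otherwise write the added constraints as inequalities and relax them all by the same amount, until the minimum of $D(\cdot,\bar z)$ equals $\rho$. This is possible because the minimum is a convex, lower semicontinuous function of that amount, falling from above $\rho$ to $0$. Let $z^+$ be the minimizer.

**Algorithm 1** Randomized predictor-corrector algorithm for monotone LCPs

- **Step 0** (Initialize): Take $(x,s)=(x^0,s^0)\in\mathcal N(\tau,\beta)$ and a tolerance $\varepsilon$.
- **Step 1** (Test convergence): Stop if $x^Ts\le\varepsilon(x^0)^Ts^0$. Otherwise scale as in Sect. 2, draw the sketches and put $a^\circ=0$.
- **Step 2** (Stages): For $t=0,1/B,\dots,1-1/B$, do the following.
  - (Predictor step) Run the preparation. Then run $\lceil\bar\rho/\rho\rceil+1$ successive passes, starting from $z^\circ$.
  - (Corrector step) Apply the corrector to the $a$-part of the result, obtaining the next $a^\circ$.
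  - (Safeguard) If a required set is empty, or the stage exceeds a budget of $C(\log n)^C\ell/\gamma$ Newton systems, discard its work and run the corrector from the old $a^\circ$.
- **Step 3** (Update iterate): Put $b=\psi(a^\circ)+2\lambda_0v$ and $a=Q(b-w)$. Undo the scaling and go to Step 1.

## 4 Convergence Analysis

We treat the corrector first, then the preparation, and then the predictor.

**Lemma 4.1** *Suppose that $a^*=Q\psi(a^*)+c$ and that $a^*,\bar a$ have entries $O(n^2)$. For any widths and $\lambda$ allowed in (2.2), the corrector finds $a^*$ within $n^{-10}$, using $\lesssim1+\operatorname{dist}(a^*,\bar a)^{1/2}$ Newton systems.*

*Proof* The map $a\mapsto a-Q\psi(a)-c$ is monotone and vanishes at $a^*$. Since $\Phi$ is strictly convex and superlinear, (3.1) has a unique solution. Monotonicity gives $\nabla\Phi(a_\theta)^T(a_\theta-a^*)\le0$, so
$$\Phi(a_\theta)\le\Phi(a^*)\lesssim\operatorname{dist}(a^*,\bar a).$$
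All $a_\theta$ are therefore polynomially bounded. On such a set, $1/r_i$ and $1-|\psi_i'|$ are bounded below by inverse polynomials. For large $C$, the two ends of the path are thus as close to $\bar a$ and $a^*$ as required.

Equation (3.1) says that $T(x,s)=c$, where $2x=\psi+a+\theta\nabla\Phi$ and $2s=\psi-a-\theta\nabla\Phi$. The derivatives of $2x_i$ and $-2s_i$ are $1\pm\psi_i'+\theta/r_i$. By (2.2), their logarithmic derivatives are $O(1/(v_ir_i))$.

Rescale so that these two derivatives agree at the center of the box. For small $c_1$, their ratio stays in $[1/3,3]$ for the modified equation. Then $\hat b$ is a $\frac12$-Lipschitz function of $\hat a$, and fixed-point iteration solves the modified equation with $O(\log n)$ Newton systems. A solution inside the box equals $a_{\theta'}$.

For $\theta'<\theta$, monotonicity and the convexity of $\Phi$ give
$$\theta'\operatorname{dist}(a_{\theta'},a_\theta)\le(\theta-\theta')\big(\Phi(a_{\theta'})-\Phi(a_\theta)\big).$$
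If the choice $j$ fails, then $a_{\theta'}$ is outside the middle third of the box. Its distance from $a_\theta$ is at least a positive constant, so $\Phi(a_{\theta'})-\Phi(a_\theta)\ge2^j/C$. In particular $j=O(\log n)$.

Consider the steps taken with a fixed $j\ge2$. The intervals $[(1-2^{1-j})\theta,\theta]$ of their preceding failed choices have bounded overlap. There are thus $O(\Phi(a^*)/2^j)$ such steps. For every $j$ there are also only $O(2^j\log n)$ steps. Summing the smaller bound over $j$ completes the proof. ∎

**Lemma 4.2** *If $|\mathcal W|\le\ell B^5$, then P1 uses $\lesssim B^{10}\sqrt\ell$ Newton systems. Moreover, $\sum_{j\in\mathcal S}|z_j(t)-z_j(t')|=O(n/B^5)$ for all $t,t'$.*

*Proof* The equation in P1 has a solution $z'\in\mathcal F^0$ with $4x_i's_i'=v_i'^2$; existence follows as in Lemma 2.2. From $\|a'\|\le\|b'-w\|$ we get
$$2w^T(b'-v')\le\|v'-w\|^2\le B^{10}|\mathcal W|.$$
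Hence $\operatorname{dist}(a',0)=v'^T(b'-v')\le B^{15}|\mathcal W|$, and Lemma 4.1 gives the cost.

Since $B^{10}|\mathcal W|\le n$, the gap of $z'$ is $O(n)$. For any shifted point $(x,s)$, monotonicity gives
$$x'^Ts+s'^Tx\le x^Ts+x'^Ts'=O(n).$$
The free coordinates of $z'$ are at least $B^5/3$. The small coordinates of $(x,s)$ therefore sum to $O(n/B^5)$. The difference of two shifts contributes at most $\sqrt{|\mathcal W|}\,\|g\|=O(n/B^5)$. ∎

**Lemma 4.3** *In each stage, with probability at least $1-1/\gamma$, the preparation uses $\lesssim\ell/\gamma$ Newton systems and the following hold.*

1. *$z^*\in\mathcal K_0$, $J\in\mathcal V$, and $\sigma_j\le d^{-22}$ for all regular $j$.*
2. *Put $E=H_{\mathcal L}P+d^{-4}L$. Each unpenalized column of $E^TV$ is the sum of a vector with entries at most $2\eta$ in absolute value and a vector of norm at most $d^{-4}$.*

*Proof* Except with probability $O(n^{-9})$, rounding $b^\circ$ gives the same $\xi$ as rounding the exact vector $b(t)$. It suffices to analyze the preparation with the latter $\xi$, which is independent of the sketches. This is what permits their reuse.

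In this preparation, each sketch is independent of the matrices $P,V$ with which it is used. Apply the Johnson–Lindenstrauss lemma to their columns and to the coordinate vectors. With probability $1-O(1/n)$, every set (3.2) contains $H_{\mathcal L}$, we always have $\|P^T(\tilde H-H)\|_{\max}\le\eta$, and all estimates in P3 are correct. This gives the claims on $J$ and $\sigma_j$.

If $Y$ is the old matrix in the retained repetition, then
$$E=(H_{\mathcal L}-Y)P=(H_{\mathcal L}-Y-Z)P+ZP.$$
Both $H_{\mathcal L}$ and $Y+Z$ lie in (3.2). The marking rule now proves the second assertion.

Let $\Pi=\sum_i\pi_i$. Each projection decreases $\|H_{\mathcal L}-Y\|_\pi^2$ by at least the squared norm of its increment. Thus $\|Z\|_\pi^2\le16\Pi/d^{21}$. The marks caused by $Z$ therefore increase $\Pi$ by $O(d^{16}\|Z\|_\pi^2)=O(\Pi/d^5)$.

Next, $\sum_i\xi_i=O(n)$ and $|\mathcal A|=O(\ell B^2d^{13})$. Hence $\sum_j\sigma_j=O(\ell B^4d^{19})$, and the other marks add $O(\ell B^4d^{41})$. Throughout all rounds,
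$$|\mathcal W|\le\Pi=O(\ell B^4d^{46})\le\ell B^5.$$
Lemma 4.2 bounds the total cost by $\lesssim d^5B^{10}\sqrt\ell\lesssim\ell/\gamma$. The bound on $\Pi$ also shows that each index is marked in only $O(\log n)$ rounds.

It remains to bound $\omega_1(z^*)$. By Lemma 4.2, the small coordinates contribute $\lesssim d^6B^2n/B^5=d^6\ell^2/B$. Any other coordinate $j$, with index $i$, has $b_i^\circ\le K_j$. Consequently
$$h_j(\zeta_j(z^*))\lesssim(b_i^*-b_i^\circ)^2/(b_i^*+b_i^\circ).$$
These terms sum to $\lesssim\ell^2$ by (2.4). In a random round, the marked ones contribute $\lesssim d^4\ell^2/d^5=\rho/\gamma^5$ in expectation. Markov's inequality gives $\omega_1(z^*)\le\rho$ with the stated probability. ∎

In the next four lemmas we assume the conclusions of Lemma 4.3.

**Lemma 4.4** *The output $z$ of the last pass satisfies $D(z^*,z)\lesssim\rho$.*

*Proof* Suppose first that $D_\omega(z^*,\bar z)\ge3\rho$. The point $z^*$ satisfies all added equations. The inequality in (3.3) is $\Psi(\tilde z,z)\le0$, where $\tilde z$ is obtained from $z'$ by subtracting $f(z')$ from $\hat a(z')$. Since $T\tilde z=c$, Lemma 2.3 and (2.1) give
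$$\Psi(\tilde z,z^*)\le[z^*-\tilde z,z^*-\tilde z]\le0.$$
Thus $z^*$ stays in $\mathcal K$, and (2.5) yields $D(z^*,z^+)\le D(z^*,\bar z)-\rho$.

Suppose instead that $D_\omega(z^*,\bar z)<3\rho$. We have $D_\omega(z^+,\bar z)\le\rho$ and $\omega_1(z^*),\omega_1(z^+)\le\rho$. Lemma 2.1 gives $D(z^*,z^+)\lesssim\rho$.

So every pass either decreases the distance by $\rho$ or leaves it below a fixed bound $\lesssim\rho$. Initially it is at most $\bar\rho+\rho$, which proves the lemma. ∎

We now bound the length of a pass. Lemmas 4.5–4.7 concern its first $3N$ trials.

**Lemma 4.5** *We have $\sum_j\Lambda_jm_j\lesssim\ell^2$ and $|\mathcal U|\lesssim\ell d^{13}$. Recording a trial point adds $\lesssim\gamma d^{13}$ elements to $\mathcal U$.*

*The difference of two recorded points of one level splits as $\Delta=\Delta^0+\Delta^1+\Delta^2$. Here $\Delta^1$ is supported on $\mathcal L_{\mathcal A}$, $\Delta^2$ is supported where $m_j>0$, and*
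$$\sum_j\nu_j^2(\Delta_j^0)^2\lesssim K\delta,\qquad\sum_j\frac{(\Delta_j^1)^2}{K_j}+\sum_{m_j>0}\frac{(\Delta_j^2)^2}{m_j}\lesssim\delta.\tag{4.1}$$

*Proof* By (2.4) and Lemma 2.1, any $z,z'\in\mathcal K_0$ satisfy
$$\sum_j\frac{\nu_j^2(z_j-z_j')^2+\Lambda_j(\zeta_j(z)-\zeta_j(z'))^2}{K_j+|\zeta_j(z)|+|\zeta_j(z')|}\lesssim D(z,z').\tag{4.2}$$
Put $\phi_j=(\Lambda_j(K_j+|\zeta_j|))^{1/2}$. Then $\|\phi(z)-\phi(z')\|^2\lesssim D(z,z')$.

Number the centers consecutively. By (2.5), the squared increments of $\phi$ over the dyadic intervals of any fixed length sum to $\lesssim\rho$. Every initial interval is a union of $O(\log n)$ dyadic ones. Since the first center lies in $\mathcal K_0$, Cauchy–Schwarz gives
$$\sum_j\max_l\big(\phi_j(z^l)-\phi_j(z^\circ)\big)^2\lesssim\ell^2.$$
With $\bar m_j=\max_l|\zeta_j(z^l)|$, it follows that $\sum_{\bar m_j>K_j}\Lambda_j\bar m_j\lesssim\ell^2$.

A trial point $z'$ of level $l$ has $D(z',z^l)\le\delta$, by (2.5). Consider the coordinates with $|\zeta_j(z')|>2\max\{K_j,|\zeta_j(z^l)|\}$. By (4.2), they satisfy $\sum\Lambda_j|\zeta_j(z')|\lesssim\delta$. Their number is thus $\lesssim\delta/K\asymp\gamma d^{13}$, and only they can enter $\mathcal U$ when $z'$ is recorded.

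Any other recorded value is at most $2\bar m_j$, with $\bar m_j>K_j$. Therefore
$$\sum_j\Lambda_jm_j\lesssim\ell^2+N\delta,\qquad|\mathcal U|\lesssim\ell^2/K+N\gamma^2d^{13},$$
which gives the first two bounds.

Finally, (4.2) gives $\sum_j\nu_j^2\Delta_j^2/(K_j+m_j)\lesssim\delta$. Put $\Delta_j^2=\Delta_jm_j/(K_j+m_j)$, where the superscript on the left labels the part. Assign the remainder to $\Delta^1$ on $\mathcal L_{\mathcal A}$ and to $\Delta^0$ elsewhere. ∎

**Lemma 4.6** *The number of rejected trials is $\lesssim\ell/\gamma^6$.*

*Proof* The potential $|J-Y|^2$ starts at zero. Since $J,Y\in\mathcal V$ at all times, the growth of $\mathcal U$ and $m$ increases it in total by at most
$$4|\mathcal U|\Big(\eta^2\sum_jm_j+\ell d^{-22}\Big)\lesssim\ell^2/d^9.$$
At a rejection, $\Delta=z'-z^l$ satisfies $\|((Y'-Y)\Delta)_{\mathcal U}\|>\ell/d^4$. The part $\Delta^0$ contributes $\lesssim d^2\sqrt{K\delta}\asymp\ell/(d^4\gamma^3)$, which is less than half of this. By (4.1), we obtain $\ell^2/(d^8\delta)\lesssim|Y'-Y|^2$.

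The set onto which $Y$ is projected contains $J$, so the potential falls by at least $|Y'-Y|^2$. There are therefore $\lesssim\delta/d\asymp\ell/\gamma^6$ rejections. ∎

The next lemma is the main estimate. It shows that the model, built from sketches in the old scaling, controls the residual $f$ in the new scaling.

**Lemma 4.7** *Let $N'$ be the number of accepted trials immediately followed by an accepted trial of the same level. Then $N'\lesssim\ell/\gamma^4$.*

*Proof* Let $z_k',z_k''$ be the points of the $k$th such pair, and put $\Delta_k=z_k'-z_k''$. The model does not change between the two trials, so $z_k''$ lies in the set $\mathcal B'$ of the first. By T1 and Lemma 2.3,
$$\Psi(z_k',z_k'')\ge\Psi(z_k',z_k')\ge3\rho-D_\omega(z_k',\bar z)\ge2\rho.$$
The inequality in (3.3) then gives $f(z_k')^T\hat a(\Delta_k)\ge\rho$.

By the equations in (3.3), the vectors $o_k=f(z_k')/\|f(z_k')\|$ are orthonormal, and $o_k^TR\Delta_k=\|f(z_k')\|$. Hence
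$$N'\rho\le\Big(\sum_k(o_k^T\hat a(\Delta_k))^2\Big)^{1/2}\Big(\sum_k(o_k^TR\Delta_k)^2\Big)^{1/2}.\tag{4.3}$$

Split $\Delta_k$ by Lemma 4.5 just after $z_k''$ is recorded. From now on, $m$ and $\mathcal U$ denote their final values. Write the entries of $\Delta_k^1$ and $\Delta_k^2$ as $\sqrt{K_j}$ and $\sqrt{m_j}$ times the entries of one vector $p_k$. Since weights only increase, $\|p_k\|^2\lesssim\delta$.

Say that a family of vectors has *size* $\sigma$ if it equals $\Xi p_k$, with $\Xi$ independent of $k$ and $\|\Xi\|_F\lesssim\sigma$. For such a family, orthonormality gives
$$\sum_k(o_k^T\Xi p_k)^2\lesssim\delta\sigma^2.\tag{4.4}$$

*The first sum.* The scaling divides the coordinates in $\mathcal L_{\mathcal A}$ by $Bd$, and $\sum_{\mathcal L_{\mathcal A}}K_j=O(n)$. It multiplies any coordinate $j$ by at most $\nu_j$. Thus $\hat a(\Delta_k^1+\Delta_k^2)$ has size $\ell$, while $\|\hat a(\Delta_k^0)\|^2\lesssim K\delta$. Since $NK\le\ell^2$, the first sum in (4.3) is $\lesssim\delta\ell^2$.

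*Reduction of the second sum.* We show that it is $\lesssim\delta\ell^2/d^2$. Families of size $\ell/d$ may be dropped, by (4.4). Terms of norm $\lesssim\ell/d$ may also be dropped, since $N\le\delta$.

Omitting $k$, write $\Delta^2=\Delta^3+y+u$. These are its parts on the penalized, the unpenalized free, and the regular coordinates. The family $R(\Delta^1+\Delta^3+y)$ has size $\ell/d$, and $\|R\Delta^0\|\lesssim\ell/d$. It remains to treat $Ru=RPu-RLu$.

Since $R$ and $T$ have the same kernel, $R=FT$, where $Fy'=R(y'/2,-y'/2)$. The column blocks of $F$ inside and outside $\mathcal A$ have norms $O(Bd)$ and $O(d)$. As $\sigma_j\le d^{-22}$, the contribution of $(TPu)_{\mathcal A}$ to $FTPu$ has size $\ell/d$. The restriction of $R$ to $\mathcal L$ has norm $O(1/d)$. What remains is therefore
$$\tilde F\tilde Tu,\qquad\text{where}\quad\tilde T=\begin{pmatrix}TP\\d^{-2}P\end{pmatrix},\quad\|\tilde F\|=O(d).$$

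*The normal equations.* We have $u+y=Pu+V(u+y)$ and $H_{\mathcal L}P=E-d^{-4}L$. Substitution gives, on the regular rows,
$$\tilde T^T\tilde Tu=J\Delta+\tilde T^T\begin{pmatrix}-T(\Delta^0+\Delta^3)\\d^{-2}(u+y)\end{pmatrix}-E^TV(u+y)-J\Delta^1.\tag{4.5}$$

Let $\mathcal U_k$ be the value of $\mathcal U$ just after $z_k''$ is recorded. It contains the support of $u$. By Lemma 4.5, the two trials together add at most $\gamma^2d^{13}$ elements. Both trials are accepted, so
$$\|(J\Delta_k)_{\mathcal U_k}\|\le4\ell/d^4.$$
On the rows $\mathcal U$, the last two terms of (4.5) have size $\ell/d^4$. Indeed, Lemmas 4.3 and 4.5 bound their squared Frobenius norms by
$$2\sum_jm_j\big(4\eta^2|\mathcal U|+d^{-8}\big)+|\mathcal U|\ell d^{-22}\lesssim\ell^2/d^8.$$
The families $T\Delta^3$ and $d^{-2}(u+y)$ have size $\ell/d^2$.

Order the columns $\mathcal U$ of $\tilde T$ by their time of entry, and factor them as $\Theta\Gamma$. Here $\Theta$ has orthonormal columns and $\Gamma$ is upper triangular. Since $P^TP\succeq I$, we have $\|\Gamma^{-1}\|\le d^2$.

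Let $I_k$ be the coordinate projection onto $\mathcal U_k$. Because $\Gamma$ is triangular, applying $\Theta I_k\Gamma^{-T}$ to the rows $\mathcal U$ of (4.5) uses only the rows $\mathcal U_k$. On the left it returns $\tilde Tu$. Consequently,
$$\big\|\tilde Tu-\Theta I_k\Xi p_k\big\|\lesssim\ell/d^2+\sqrt{K\delta}\lesssim\ell/d^2,$$
where $\Xi$ is independent of $k$ and $\|\Xi\|_F\lesssim\ell/d^2$. After multiplication by $\tilde F$, the error has norm $\lesssim\ell/d$ and may be dropped.

*Triangular truncation.* The matrix with columns $y_k=\Theta^T\tilde F^To_k$ has norm $O(d)$. The matrix with columns $I_ky_k$ is a staircase part of it. Splitting the columns in half writes a staircase as one rectangular submatrix and two staircases on disjoint rows and columns. By induction, its norm is $O(d\log n)$. Hence
$$\sum_k(y_k^TI_k\Xi p_k)^2\lesssim\delta\sum_k\|\Xi^TI_ky_k\|^2\lesssim\delta d^2\|\Xi\|_F^2\lesssim\delta\ell^2/d^2.$$
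This proves the bound on the second sum. Now (4.3) gives $N'\lesssim\delta\ell^2/(d\rho)\asymp\ell/\gamma^4$. ∎

### 4.1 Complexity Analysis

**Theorem 4.8** *Fix $\tau,\beta\in(0,1)$. Let $M$ be any real monotone matrix, let $(x^0,s^0)\in\mathcal N(\tau,\beta)$, and let $0<\varepsilon\le1/2$. In exact arithmetic, Algorithm 1 always returns a point of $\mathcal F^0$ with*
$$x^Ts\le\varepsilon(x^0)^Ts^0,\qquad xs\ge\mu e/4.$$
*It accesses $M$ only through Newton systems, including transposed ones. Their expected number is*
$$O\big(n^{1/2-1/20000}\log\varepsilon^{-1}\big),$$
*where the constant depends only on $\tau$ and $\beta$.*

*Proof* Take $\kappa^2=\max\{4,1/((1-\beta)\tau)\}$. Consider a stage in which the conclusions of Lemma 4.3 hold, and the first $3N$ trials of one of its passes.

At most $N$ trials end a level in T1. An accepted trial not counted in Lemma 4.7 is followed by a rejection or is the last accepted trial of its level. By Lemmas 4.6 and 4.7, the number of trials is therefore at most $2N+o(N)$. So the pass ends before trial $3N$ and uses $O(N)$ Newton systems.

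There are $\lesssim\gamma^2$ passes, so the predictor uses $\lesssim\ell/\gamma$ systems. By Lemmas 4.1 and 4.4 and inequality (2.4), the corrector uses $\lesssim\sqrt\rho=\ell/\gamma$. The budget in the safeguard is chosen to cover these bounds.

The safeguard is thus invoked with probability at most $1/\gamma$. It then costs $\lesssim\ell$ systems, by Lemmas 2.2 and 4.1. In either case the stage ends with a completed run of the corrector, so the next $a^\circ$ is within $n^{-10}$ of the path.

The sketches cost $\lesssim\ell d^{56}\le\sqrt n/d$ systems. The expected cost of an outer iteration is consequently
$$\lesssim\sqrt n/d+B\ell/\gamma\lesssim n^{1/2-1/19950}.$$

The point formed in Step 3 satisfies $s=Mx+q$ exactly. It lies within $O(n^{-10})$ of the shifted point at $t=1$. By Lemma 2.2 it is positive, with $4xs\ge(1-o(1))e$ and $4x^Ts\le3n+1$. Hence $xs\ge\mu e/4$, so the next outer iteration can start from it.

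The gap at the start was $\|w\|^2/4\ge4n$, so it has fallen by a factor of at least $4$. Thus $O(\log\varepsilon^{-1})$ outer iterations suffice. Replacing $1/19950$ by $1/20000$ absorbs the logarithms. ∎

## 5 Concluding Remarks

From a point in the wide neighborhood, the gap of any monotone LCP can be reduced by a constant factor with an expected number of Newton systems polynomially smaller than $\sqrt n$. This includes LO in canonical form with constraint matrix $A$. There, a Newton system or its transpose reduces to products with $A$ and $A^T$ and one system with matrix $A\Sigma_1A^T+\Sigma_2$, where $\Sigma_1,\Sigma_2$ are positive diagonal.

The result measures how much must be learned about $M$ through linear systems. The auxiliary convex programs and variational inequalities may cost far more than the systems saved. The exponent has not been optimized, and the gain appears only in very large dimensions, so no numerical results are reported. It remains open to determine the best exponent and to obtain a polynomial saving with inexpensive auxiliary work.
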